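# On the Energy Norm of the Galerkin Method for Shifted Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

**Summary.** The conjugate gradient method satisfies its Chebyshev error bound in the norm induced by the coefficient matrix. We ask which norm, if any, plays this role for the Galerkin method applied to $A=T+i\sigma I$. Here $T$ is Hermitian with spectrum in a given interval, $\sigma$ is real, and $T$ may be indefinite if $\sigma\ne0$. Let $1/R$ be the Chebyshev convergence factor of the shifted interval. We show that the relative error after $k$ steps is at most $2/(R^k-R^{-k})$ in the norm induced by the linear interpolant of $|A|$ at the endpoints. For every norm induced by a fixed positive continuous function of $T$, we determine the worst-case error asymptotically as $k\to\infty$. Among these norms, the interpolant gives the smallest constant, and only its multiples attain it. We also prove the bounds $6/(R^k-R^{-k})$ for the relative Euclidean error and $2/(R^k-R^{k-2})$ for the relative residual. The latter is the best possible bound in terms of $R$. All results refer to exact arithmetic.

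*Subject Classification:* AMS(MOS): 65F10, 41A50, 42C05.

## 1. Introduction

For Hermitian positive definite $A$, the conjugate gradient method (CG) for $Ax=b$ is both a Galerkin method and a minimization method. Its error bound rests on the second property. For matrices

$$A=T+i\sigma I,\qquad T=T^H,\quad \sigma\in\mathbb R, \tag{1}$$

the Galerkin method (GAL) can still be implemented with short recurrences, but the minimization argument is lost. Freund [5] derived error bounds for the minimal residual and minimal error methods on the whole class (1). For GAL, he obtained a bound when $T$ is positive definite and noted that no satisfactory one was available in general [5, Remark 8].

The closest later result that we know is due to McLean and Thomée [8]. They write $A=B+zI$ with $B$ positive definite and use the norm induced by $B+|z|I$. Their estimate is the Chebyshev quotient multiplied by $\sec(\frac12\arg z)$. For indefinite $T$ and small $\sigma$, this factor is of order $|\lambda_{\min}(T)/\sigma|$, however many steps are taken.

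Other results are of a different kind. The GAL residuals are determined by the minimal residuals [4], and the smallest of them up to step $k$ is within a factor $\sqrt{k+1}$ of the $k$th minimal residual [2]. This gives no a priori bound at a prescribed step. Complex shifted systems are compared with a real shifted system in [1]. Sharp near-optimality bounds for positive definite matrices and real shifts are given in [3].

In this paper, we ask whether GAL has an energy norm after all, that is, a norm in which the Chebyshev bound holds without such a factor. Let $\alpha<\beta$ be bounds for the eigenvalues of $T$, with $\alpha>0$ if $\sigma=0$. Define $R>1$ and $H$ by

$$\frac12\Big(R+\frac1R\Big)=\frac{|\alpha+i\sigma|+|\beta+i\sigma|}{\beta-\alpha},\qquad
H=\frac{|\alpha+i\sigma|\,(\beta I-T)+|\beta+i\sigma|\,(T-\alpha I)}{\beta-\alpha}. \tag{2}$$

The matrix $H$ is positive definite. It equals $A$ if $\sigma=0$, and for $\beta\to\infty$ it takes the form used in [8]. We prove that the errors $e_k$ and residuals $r_k$ of GAL satisfy, for all $k\ge1$,

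$$\frac{\|e_k\|_H}{\|e_0\|_H}\le\frac{2}{R^k-R^{-k}},\qquad
\frac{\|e_k\|}{\|e_0\|}\le\frac{6}{R^k-R^{-k}},\qquad
\frac{\|r_k\|}{\|r_0\|}\le\frac{2}{R^k-R^{k-2}}. \tag{3}$$

The first and third bounds cannot be improved in terms of $R$ and $k$. We do not claim this for the constant 6.

Moreover, for each norm induced by a fixed positive continuous function of $T$, the worst-case relative error is asymptotic to $CR^{-k}$, and we give a formula for $C$. Always $C\ge2$, with equality only for the multiples of $H$. In this sense, the energy norm exists and is unique.

Section 2 contains a basic inequality and a family of examples. The two error bounds in (3) are proved in Section 3, and the worst-case residual is determined in Section 4. The asymptotic constants and the uniqueness of $H$ are the subject of Section 5. In Section 6, we apply the results to polynomial preconditioning.

We write $(x,y)=y^Hx$, $\|x\|=\sqrt{(x,x)}$, and $\|x\|_H=\sqrt{(Hx,x)}$. The set of complex polynomials of degree at most $k$ is $\Pi_k$, and $T_k$, $U_k$ are the Chebyshev polynomials of the first and second kind.

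## 2. The Galerkin method and weighted norms

After multiplying the system by $2/(\beta-\alpha)$, we have

$$A=aI-X,\qquad X=\frac{(\beta+\alpha)I-2T}{\beta-\alpha},\qquad a=\frac{\beta+\alpha+2i\sigma}{\beta-\alpha},$$

where $X=X^H$, $\|X\|\le1$, and $a\notin[-1,1]$. From now on we use this form and allow any $a\in\mathbb C\setminus[-1,1]$. We set

$$a=\cosh\zeta,\qquad \zeta=\eta+i\psi,\qquad R=e^\eta>1,\qquad w=e^{-\zeta}.$$

Points of $[-1,1]$ are written as $t=\cos\theta=\frac12(z+1/z)$ with $z=e^{i\theta}$. For real $t$ and $\gamma\in\mathbb C$, let

$$M(t)=\cosh\eta-t\cos\psi,\qquad \ell_\gamma(t)=\operatorname{Re}\big(\gamma(\bar a-t)\big),\qquad \gamma_0=\frac{\sinh\zeta}{\sinh\eta}.$$

We regard $M$ as a polynomial. Direct calculation gives

$$\ell_{\gamma_0}=M,\qquad m_\pm:=M(\pm1)=|a\mp1|,\qquad M(a)=-i\sin\psi\,\sinh\zeta, \tag{4}$$

$$|\gamma_0|\,|a-\bar a|=2|M(a)|=2|\sin\psi|\sqrt{m_+m_-}. \tag{5}$$

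By (4), the matrix $H$ in (2) is a positive multiple of $M(X)$, and $M(X)$ is the Hermitian part of $\bar\gamma_0A$.

Let $x_\star=A^{-1}b$, $e_0=x_\star-x_0$, $r_0=Ae_0$, and $K_k=\operatorname{span}\{r_0,\dots,X^{k-1}r_0\}$. Since $M(X)$ is positive definite, every subspace $S$ determines a unique $x_S\in x_0+S$ with $b-Ax_S\perp S$. We put $e_S=x_\star-x_S$. The choice $S=K_k$ gives the GAL iterate, with error $e_k$ and residual $r_k=Ae_k$.

A *weight* is a positive continuous function $g$ on $[-1,1]$. We define

$$\|y\|_g=\sqrt{(g(X)y,y)},\qquad \Gamma_k(g)=\sup\frac{\|e_k\|_g}{\|e_0\|_g}.$$

Here $a$ is fixed, and the supremum is over all dimensions, all Hermitian $X$ with $\|X\|\le1$, and all $e_0\neq0$. The weights $1$ and $|a-t|^2$ give the Euclidean error and the residual.

**Proposition 1.** *Let $g$ be a weight, let $2\ell_\gamma>g$ on $[-1,1]$, and let $p\in\Pi_k$ with $p(a)\ne0$. Then, for every subspace $S\supseteq K_k$,*

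$$\|e_S\|_g\le\frac{|\gamma|}{|p(a)|}\,\max_{[-1,1]}\frac{|a-t|\,|p(t)|}{\sqrt{g\,(2\ell_\gamma-g)}}\;\|e_0\|_g. \tag{6}$$

*Proof.* Assume $p(a)=1$. Then $e_0-p(X)e_0\in K_k$, so $e_S-p(X)e_0\in S$. Hence $(Ae_S,e_S)=(Ae_S,p(X)e_0)$. Multiplying by $\bar\gamma$ and taking real parts, we obtain

$$(\ell_\gamma(X)e_S,e_S)=\operatorname{Re}(e_S,y),\qquad y=\gamma A^Hp(X)e_0.$$

The matrix $B=(2\ell_\gamma-g)(X)$ is positive definite, and therefore

$$\|e_S\|_g^2=2\operatorname{Re}(e_S,y)-(Be_S,e_S)\le(B^{-1}y,y).$$

Expanding $e_0$ into eigenvectors of $X$ yields (6). ∎

If $a$ is not real, we may take $p=G/(\bar a-t)$, where $G\in\Pi_{k+1}$ and $G(\bar a)=0\ne G(a)$. Then (6) becomes

$$\|e_S\|_g\le\frac{|\gamma|\,|a-\bar a|}{|G(a)|}\,\max_{[-1,1]}\frac{|G|}{\sqrt{g\,(2\ell_\gamma-g)}}\;\|e_0\|_g. \tag{7}$$

As in Greenbaum's worst-case analysis of CG [6], lower bounds come from matrices with $k+1$ eigenvalues.

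**Proposition 2.** *Let $\Omega$ be a real polynomial of degree $k+1$ with zeros $1\ge t_0>\dots>t_k\ge-1$. Set $\lambda_j=1/|\Omega'(t_j)|$ and $h_j=g(t_j)/|a-t_j|^2$. Then, for any $v_0,\dots,v_k>0$,*

$$\Gamma_k(g)^2\ge\frac{\sum_j\lambda_jh_jv_j}{\sum_j\lambda_jh_j/v_j}\;\Big|\Omega(a)\sum_j\frac{\lambda_jv_j}{a-t_j}\Big|^{-2}. \tag{8}$$

*In particular, for every weight,*

$$\Gamma_k(g)\ge\frac1{|T_k(a)|}=\frac1{\sqrt{\sinh^2k\eta+\cos^2k\psi}}\ge\frac2{R^k+R^{-k}}. \tag{9}$$

*Proof.* Take $X=\operatorname{diag}(t_j)$, and let $r_0$ have the components $\sqrt{\lambda_j/v_j}$. Define $\chi\in\Pi_k$ by $\chi(t_j)=(-1)^jv_j$. Its $k$ zeros lie in $(-1,1)$, so $\chi(a)\neq0$.

Since $\sum_jq(t_j)/\Omega'(t_j)=0$ for all $q\in\Pi_{k-1}$, we have $\chi(X)r_0\perp K_k$. Thus $e_k=\chi(X)e_0/\chi(a)$. Lagrange's formula for $\chi(a)$ gives (8). For $t_j=\cos(j\pi/k)$ and $v_j=1$, we have $\chi=T_k$, and (9) follows. ∎

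## 3. Error bounds

**Theorem 1.** *For $k\ge1$ and every subspace $S\supseteq K_k$,*

$$\|e_S\|_M\le\frac{2}{R^k-R^{-k}}\,\|e_0\|_M. \tag{10}$$

*If $\cos k\psi=0$, then $\Gamma_k(M)=2/(R^k-R^{-k})$.*

*Proof.* For fixed $X$, $r_0$, and $S$, both sides of (10) are continuous in $a$. We may therefore assume that $a$ is not real. Consider the polynomials

$$F_\pm(t)=M(t)T_k(t)\pm i\sin\psi\,(1-t^2)U_{k-1}(t)\in\Pi_{k+1}.$$

On $[-1,1]$, they equal $M\cos k\theta\pm i\sin\psi\sin\theta\sin k\theta$. Since

$$|\sin\psi\sin\theta|\le1-\cos\psi\cos\theta\le M,$$

we have $|F_\pm|\le M$ there. From (4) and $(1-a^2)U_{k-1}(a)=-\sinh\zeta\sinh k\zeta$, we obtain

$$F_\pm(a)=M(a)e^{\pm k\zeta},\qquad F_\pm(\bar a)=\overline{M(a)}\,e^{\mp k\bar\zeta}.$$

Hence $G=F_+-e^{-2k\bar\zeta}F_-$ satisfies

$$G(\bar a)=0,\qquad |G(a)|=|M(a)|\,R^k(1-R^{-4k}),\qquad |G|\le(1+R^{-2k})M\ \text{ on }[-1,1].$$

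Now apply (7) with $g=M$ and $\gamma=\gamma_0$. By (5), the resulting factor is at most

$$\frac{2(1+R^{-2k})}{R^k(1-R^{-4k})}=\frac2{R^k-R^{-k}}.$$

The last assertion follows from (9). ∎

**Remark 1.** The bound (10) tends to infinity as $R\to1$ with $k$ fixed. This reflects the possible breakdown of GAL for Hermitian indefinite matrices. For $\alpha=-\beta$ and odd $k$, the bound is attained for every $\sigma\ne0$.

The Euclidean norm differs from $\|\cdot\|_M$ by a factor that is not bounded uniformly in $a$. Nevertheless, only an absolute constant is lost in the error bound.

**Theorem 2.** *For $k\ge1$ and every subspace $S\supseteq K_k$,*

$$\|e_S\|\le\frac{6}{R^k-R^{-k}}\,\|e_0\|. \tag{11}$$

*Proof.* Again, assume that $a$ is not real. As in [5, Theorem 3], we combine two consecutive Chebyshev polynomials. With $n=2k+1$, put

$$V=\tfrac12(T_k+T_{k+1})=\cos\tfrac\theta2\cos\tfrac{n\theta}2,\qquad W=\tfrac12(T_k-T_{k+1})=\sin\tfrac\theta2\sin\tfrac{n\theta}2.$$

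Then $G=\overline{W(a)}\,V-\overline{V(a)}\,W$ vanishes at $\bar a$. We have

$$|V(a)|^2\le\tfrac12m_-\cosh^2\tfrac{n\eta}2,\qquad |W(a)|^2\le\tfrac12m_+\cosh^2\tfrac{n\eta}2.$$

Since $M=m_+\cos^2\frac\theta2+m_-\sin^2\frac\theta2$, the Cauchy–Schwarz inequality gives

$$|G|^2\le\tfrac12\cosh^2\tfrac{n\eta}{2}\;M\quad\text{on }[-1,1]. \tag{12}$$

Furthermore,

$$|G(a)|=\big|\operatorname{Im}\big(\overline{T_k(a)}\,T_{k+1}(a)\big)\big|=\tfrac12|\sinh n\eta\,\sin\psi+\sinh\eta\,\sin n\psi|.$$

We claim that $\sin n\psi/\sin\psi\ge-n/3$. For $n=3$ and $n=5$, the minima are $-1$ and $-5/4$. For $n\ge7$, it suffices by symmetry to consider $0<\psi\le\pi/2$. The quotient is nonnegative for $\psi\le\pi/n$, and otherwise it is at least $-1/\sin(\pi/n)$. The claim follows because $n\sin(\pi/n)\ge7\sin(\pi/7)>3$.

Together with $n\sinh\eta\le\sinh n\eta$, this yields

$$|G(a)|\ge\tfrac13|\sin\psi|\sinh n\eta. \tag{13}$$

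Let $m=\min(m_+,m_-)$, $g=1$, and $\gamma=\gamma_0/m$. Then $2\ell_\gamma-g\ge M/m$. By (5), (7), (12), and (13),

$$\frac{\|e_S\|}{\|e_0\|}\le\frac{3\sqrt{m_+m_-/(2m)}}{\sinh(n\eta/2)}\le\frac{3\cosh(\eta/2)}{\sinh(k\eta+\eta/2)}\le\frac3{\sinh k\eta}.$$

The second inequality uses $m_+m_-/m\le1+\cosh\eta$. ∎

**Remark 2.** Theorems 1 and 2 allow any $S\supseteq K_k$. They therefore also cover block Krylov spaces, and Krylov spaces augmented by arbitrary vectors.

## 4. The worst-case residual

The residual leads to a weighted version of the Chebyshev problem for the minimal residual method in [5, (32)]. Let

$$D_k(a)=\min_{q\in\Pi_{k-1},\ q(a)=1}\ \max_{[-1,1]}\frac{\sqrt{1-t^2}\,|q(t)|}{|a-t|}. \tag{14}$$

**Theorem 3.** *For $k\ge1$, the largest possible value of $\|r_k\|/\|r_0\|$ is $D_k(a)$. Moreover,*

$$D_k(a)\le\frac2{R^k-R^{k-2}}, \tag{15}$$

*with equality if $a$ is real.*

*Proof.* We may assume $r_k\ne0$. Let $J$ be the $k\times k$ Lanczos matrix for $X$ and $r_0$, let $\delta>0$ be the next off-diagonal entry, and let $\xi_1,\xi_k$ be the first and last unit vectors in $\mathbb R^k$. Then

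$$\|r_k\|/\|r_0\|=\delta\,|\xi_k^T(aI-J)^{-1}\xi_1|. \tag{16}$$

By strict interlacing, the eigenvalues of $J$ lie in $(-1,1)$. The Lanczos relation and $\|X\|\le1$ imply $J^2+\delta^2\xi_k\xi_k^T\le I$, that is,

$$\delta^2\,\xi_k^T(I-J^2)^{-1}\xi_k\le1. \tag{17}$$

We now insert a free polynomial, a standard device in Krylov error analysis (see e.g. [7]). If $q\in\Pi_{k-1}$ and $q(a)=1$, then $(I-q(J))(aI-J)^{-1}$ is a polynomial in $J$ of degree at most $k-2$. Its $(k,1)$ entry vanishes. Hence (16) and (17) give

$$\frac{\|r_k\|}{\|r_0\|}=\delta\,|\xi_k^Tq(J)(aI-J)^{-1}\xi_1|\le\big\|(I-J^2)^{1/2}q(J)(aI-J)^{-1}\big\|.$$

Thus $\|r_k\|/\|r_0\|\le D_k(a)$.

To attain this value, let $q$ be optimal in (14), and let $Y$ be the set where the maximum is assumed. The polynomial $D_k(a)^2|a-t|^2-(1-t^2)|q(t)|^2$ has degree at most $2k$. It is nonnegative on $[-1,1]$ and positive at $\pm1$. Hence $Y$ consists of at most $k$ interior points.

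The polynomial $q$ is also optimal on $Y$, since otherwise a small step toward a better polynomial would improve it on $[-1,1]$. This forces $Y=\{t_1,\dots,t_k\}$, because an admissible polynomial can vanish at any $k-1$ points of the interval. With $\chi(t)=\prod_j(t-t_j)$, Lagrange's formula gives the optimal value on $Y$:

$$D_k(a)=\frac1{|\chi(a)|\,\Sigma},\qquad \Sigma=\sum_j\frac{1}{\sqrt{1-t_j^2}\,|\chi'(t_j)|}.$$

Let $J$ be the Jacobi matrix with eigenvalues $t_j$ whose normalized eigenvectors have first components $u_j$, where

$$u_j^2=\frac1{\Sigma\sqrt{1-t_j^2}\,|\chi'(t_j)|}.$$

Let $\rho$ be the product of its off-diagonal entries. From $\xi_k^T(sI-J)^{-1}\xi_1=\rho/\chi(s)$, the last components of the eigenvectors are $\rho/(u_j\chi'(t_j))$. Consequently $\xi_k^T(I-J^2)^{-1}\xi_k=\rho^2\Sigma^2$. Set $\delta=1/(\rho\Sigma)$ and

$$X=\begin{pmatrix}J&\delta\xi_k\\ \delta\xi_k^T&1-\delta^2\xi_k^T(I-J)^{-1}\xi_k\end{pmatrix}.$$

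The Schur complements of $I\pm J$ in $I\pm X$ both vanish, so $\|X\|\le1$. If $r_0$ is the first unit vector, then (16) equals $\delta\rho/|\chi(a)|=D_k(a)$.

For (15), we use a polynomial of Bernstein–Szegő type [9, Section 2.6]. With $f(z)=(1-wz)(1-\bar wz)$, let

$$q(t)=\frac{z^{-k}f(z)-z^kf(1/z)}{z^{-1}-z}\in\Pi_{k-1}.$$

Since $f(1/w)=0$, we have $|q(a)|=R^{k-1}(1-R^{-2})$. On the unit circle,

$$|f(z)|=2|a-t|/R, \tag{18}$$

and hence

$$\frac{\sqrt{1-t^2}\,q(t)}{|a-t|}=\frac2R\sin\big(k\theta-\arg f(e^{i\theta})\big).$$

This proves (15). The argument of the sine passes from $0$ to $k\pi$, so the extreme values are assumed with alternating signs at $k$ points.

If $a$ is real, it suffices to consider real competitors. A better one with the same value at $a$ would differ from $q$ by a nonzero polynomial in $\Pi_{k-1}$ with $k$ zeros, one of them at $a$. This is impossible. ∎

**Remark 3.** For classical CG with $\kappa=\beta/\alpha$, Theorem 3 gives the exact worst case

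$$\max\frac{\|r_k\|}{\|r_0\|}=\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k.$$

The usual conversion of the energy norm bound gives the prefactor $2\sqrt\kappa$, which is about four times larger when $\kappa$ is large.

## 5. Asymptotic constants. Uniqueness of the energy norm

Let $\mathcal I(f)=\frac1\pi\int_0^\pi f(\cos\theta)\,d\theta$, and define

$$P(t)=\operatorname{Re}\frac{\sinh\zeta}{a-t}=\frac{\sinh\eta\;M(t)}{|a-t|^2},\qquad \langle f\rangle=\exp\mathcal I(P\log f).$$

As a function of $z$, $P$ is the mean of the Poisson kernels at $w$ and $\bar w$. Thus $\mathcal I(P)=1$, and $\langle f\rangle$ is the geometric mean of $f$ with respect to the harmonic measure at $a$.

Let $\mathcal U$ be the set of real polynomials $u$ with $u(0)>0$ and no zeros in $|z|\le1$. For $u\in\mathcal U$, the modulus $|u(z)|$ on the unit circle is a function of $t$, and

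$$\langle|u|\rangle=|u(w)|. \tag{19}$$

By the theorems of Weierstrass and Fejér–Riesz [9, Chapter 1], every weight is a uniform limit of such moduli.

**Theorem 4.** *For every $a\notin[-1,1]$ and every weight $g$, the limit $C(g)=\lim_{k\to\infty}R^k\Gamma_k(g)$ exists, and*

$$C(g)=\min_\gamma C_\gamma(g),\qquad C_\gamma(g)=2\,\frac{|\gamma|}{|\gamma_0|}\,\frac{\langle M\rangle}{\sqrt{\langle g\rangle\,\langle2\ell_\gamma-g\rangle}}. \tag{20}$$

*The minimum is over all $\gamma\in\mathbb C$ with $2\ell_\gamma\ge g$ on $[-1,1]$.*

*Proof.* a) *Upper bound.* First let $2\ell_\gamma>g$. We use the form of extremal polynomials familiar from the work of Szegő and Widom [9,10]. For $u\in\mathcal U$ and large $k$, put

$$p(t)=z^{-k}f(z)+z^kf(1/z)\in\Pi_k,\qquad f(z)=u(z)(1-wz)^2.$$

On the unit circle, $|1-wz|^2+|1-w/z|^2=4M/R$. Therefore

$$|p|\le4M|u|/R\ \text{ on }[-1,1],\qquad |p(a)|=R^k\langle|u|\rangle\,|1-w^2|^2.$$

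Insert $p$ into (6), and let $|u|$ approach $\sqrt{g(2\ell_\gamma-g)}/(M|a-t|)$ uniformly. This gives

$$\limsup_{k\to\infty}R^k\Gamma_k(g)\le\frac{4|\gamma|\,\langle|a-t|\rangle}{R\,|1-w^2|^2}\,\frac{\langle M\rangle}{\sqrt{\langle g\rangle\langle2\ell_\gamma-g\rangle}}.$$

By (18) and (19), $\langle|a-t|\rangle=\frac R2|1-w^2|(1-R^{-2})$. Also $|\gamma_0|=|1-w^2|/(1-R^{-2})$. Hence the right-hand side equals $C_\gamma(g)$.

If only $2\ell_\gamma\ge g$ holds, apply this to $s\gamma$ with $s>1$. Then use $C_{s\gamma}\le sC_\gamma$ and let $s\to1$.

b) *Lower bound.* Set $h=g/|a-t|^2$. For $u\in\mathcal U$ and large $k$, consider the real polynomial of degree $k+1$

$$\Omega(t)=\tfrac14(z^{-1}-z)\big(z^{-k}u(z)-z^ku(1/z)\big).$$

On $[-1,1]$, it equals $-|u|\sin\theta\sin\varphi(\theta)$, where $\varphi(\theta)=k\theta-\arg u(e^{i\theta})$. We have $\varphi(0)=0$, $\varphi(\pi)=k\pi$, and $\varphi'=k+O(1)$ uniformly. The zeros of $\Omega$ are thus $t_j=\cos\theta_j$ with $\varphi(\theta_j)=j\pi$, $j=0,\dots,k$.

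At the interior zeros, $|\Omega'(t_j)|=|u(e^{i\theta_j})|\,\varphi'(\theta_j)$, and at $\pm1$ it is twice this value. The sums in (8) are therefore Riemann sums: for continuous $f$,

$$\sum_j\lambda_jf(t_j)\to\mathcal I(f/|u|).$$

In addition, $R^{-k}|\Omega(a)|\to\frac12|\sinh\zeta|\,\langle|u|\rangle$.

Given weights $\mu$ and $\nu$, take $v_j=\sqrt{\nu(t_j)/\mu(t_j)}$ in (8). Let $k\to\infty$, and then let $|u|$ approach $(\mu\nu)^{-1/2}$ uniformly. We obtain

$$\liminf_{k\to\infty}R^{2k}\Gamma_k(g)^2\ge\frac{4\,\langle\mu\nu\rangle\,\mathcal I(h\nu)}{|\sinh\zeta|^2\;\mathcal I(h\mu)\;|\mathcal I(\nu/(a-t))|^2}.$$

The denominator is nonzero because $\operatorname{Re}(\gamma_0/(a-t))>0$. The choice $\mu=P/h$ yields

$$\liminf_{k\to\infty}R^{2k}\Gamma_k(g)^2\ge\frac{4\langle P^2/h\rangle}{|\sinh\zeta|^2}\,N^\star, \tag{21}$$

where $N^\star$ is the supremum over all weights $\nu$ of

$$N(\nu)=\frac{\langle\nu/P\rangle\,\mathcal I(h\nu)}{|\mathcal I(\nu/(a-t))|^2}.$$

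By part a), $N^\star$ is finite.

c) *The two bounds agree.* Put $L_\gamma=\operatorname{Re}(\gamma/(a-t))=\ell_\gamma/|a-t|^2$. For $0<\epsilon\le1$ and real $y$, define

$$\log_\epsilon y=\log\max(y,\epsilon)+\frac y{\max(y,\epsilon)}-1.$$

This function is continuously differentiable with derivative $1/\max(y,\epsilon)$, and it is at most $y-1$. As $\epsilon\to0$, it decreases to $\log y$, with the value $-\infty$ for $y\le0$. On $\mathbb C\times(0,\infty)$, consider

$$\Phi_\epsilon(\gamma,\tau)=|\gamma|^2-\log\tau-\mathcal I\big(P\log_\epsilon(2L_\gamma-\tau h)\big).$$

We have

$$\Phi_\epsilon\ge|\gamma|^2-2\mathcal I(PL_\gamma)+\tau\,\mathcal I(Ph)-\log\tau+1.$$

The right-hand side is independent of $\epsilon$ and has compact sublevel sets. In particular, $\Phi_\epsilon$ has a minimizer $(\gamma,\tau)$. At this point, let $y=2L_\gamma-\tau h$ and $\nu=P/\max(y,\epsilon)$. Then $\nu$ is a weight, and the conditions for a stationary point read

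$$\mathcal I(\nu/(a-t))=\bar\gamma,\qquad \mathcal I(h\nu)=1/\tau.$$

They imply $\mathcal I(y\nu)=2|\gamma|^2-1$. Substituting, we find

$$\min\Phi_\epsilon=\log N(\nu)+2-|\gamma|^2+\log|\gamma|^2\le1+\log N^\star.$$

The minimizers therefore stay in a compact set. Let $(\gamma,\tau)$ now be one of their limit points as $\epsilon\to0$. Since the functions $\Phi_\epsilon$ are continuous and increase as $\epsilon$ decreases, $\Phi_\epsilon(\gamma,\tau)\le1+\log N^\star$ for every $\epsilon$.

Set $\gamma'=\gamma/\tau$. Monotone convergence shows that $2L_{\gamma'}\ge h$ on $[-1,1]$ and that

$$\tau^2|\gamma'|^2-2\log\tau-\log\langle2L_{\gamma'}-h\rangle\le1+\log N^\star.$$

As $\tau^2|\gamma'|^2\ge1+\log(\tau^2|\gamma'|^2)$, it follows that $N^\star\ge|\gamma'|^2/\langle2L_{\gamma'}-h\rangle$. With this and $P=\sinh\eta\,M/|a-t|^2$, inequality (21) becomes

$$\liminf_{k\to\infty}R^k\Gamma_k(g)\ge C_{\gamma'}(g).$$

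Together with a), this proves (20) and shows that $\gamma'$ attains the minimum. ∎

**Corollary 1.** *For every weight, $C(g)\ge2$. Equality holds if and only if $g$ is a positive multiple of $M$.*

*Proof.* Let $\gamma$ be optimal in (20). We have $g(2\ell_\gamma-g)\le\ell_\gamma^2$. By Jensen's inequality and $\mathcal I(1/(a-t))=1/\sinh\zeta$,

$$\langle\ell_\gamma/M\rangle\le\mathcal I(P\ell_\gamma/M)=\operatorname{Re}(\gamma/\gamma_0)\le|\gamma/\gamma_0|.$$

Thus $C(g)\ge2$. Equality requires that $g=\ell_\gamma$ and that $\ell_\gamma/M$ be constant. Conversely, $C(M)\le2$ by Theorem 1. ∎

Theorem 4 also gives the best constant that can replace the 6 in (11) for GAL as $k\to\infty$.

**Corollary 2.** *The supremum of $C(1)$ over all $a\notin[-1,1]$ is $16/(3\sqrt3)=3.079\ldots$.*

*Proof.* By symmetry, assume $s=\sqrt{m_+/m_-}\le1$. Put $c=1/|\gamma_0|\le1$ and

$$Q(y,y')=y^2+y'^2+2cyy'\ge\tfrac12(1+c)(y+y')^2.$$

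Let $\ell$ be linear with $\ell(1)=y^2m_+$ and $\ell(-1)=y'^2m_-$, where $y\ge0$ and $y'>0$. On the unit circle,

$$\ell=\tfrac14\big|y\sqrt{m_+}\,(1+z)+y'\sqrt{m_-}\,(1-z)\big|^2.$$

By (19), extended by continuity to $y=0$, we obtain $\langle\ell\rangle=m_+m_-Q(y,y')/(2R)$.

For $0\le y<1$, take $\gamma=\gamma_0/(2(1-y^2)m_+)$. Applying the last formula to $M$, to the constant $m_+$, and to $M-(1-y^2)m_+$ gives

$$C_\gamma(1)^2=\frac{4(1+c)^2}{(1-y^2)\,Q(1,s)\,Q(y,y')},\qquad y'=\sqrt{1-(1-y^2)s^2}. \tag{22}$$

For $y=\frac12$, we have $y'\ge1-\frac s2$, so $(1+s)(y+y')\ge\frac32$. Hence $C(1)^2\le256/27$.

For real $a>1$, we have $c=1$, and only real $\gamma$ need be considered. All admissible real $\gamma$ occur in (22). Since $y'\le1$ and $(1-y^2)(1+y)^2\le27/16$, it follows that

$$C(1)^2\ge\frac{256}{27(1+s)^2}.$$

Finally, $s\to0$ as $a\to1$. ∎

## 6. Polynomial preconditioning

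Let $l\ge2$. The polynomial preconditioners of degree at most $l-1$ in [5, Section 6] preserve the class (1). Up to a real factor, the preconditioned matrix is

$$q(a)I-q(X),$$

where $q\in\Pi_l$ is real and maps $[-1,1]$ onto itself. We assume $q(a)\notin[-1,1]$, so that this matrix is nonsingular for every admissible $X$. For GAL, the choice $q=T_l$ was adopted in [5, Remark 10] through its connection with the minimal error method. It can now be justified directly.

**Theorem 5.** *Apply GAL to the preconditioned system. Let $e_k$ be the error for left preconditioning and $r_k$ the residual for right preconditioning.*

*a) If $q=\pm T_l$, then for $k\ge1$,*

$$\frac{\|e_k\|}{\|e_0\|}\le\frac6{R^{kl}-R^{-kl}},\qquad \frac{\|r_k\|}{\|r_0\|}\le\frac2{R^{kl}-R^{(k-2)l}}.$$

*b) For any other $q$ as above, there is an $\tilde R$ with $1<\tilde R<R^l$ such that, for every $k\geq1$, the worst-case values of both quotients are at least $\tilde R^{-k}$.*

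*Proof.* Since $T_l(a)=\cosh l\zeta$, part a) follows from Theorems 2 and 3.

For b), regard $\eta$ as a function on $\mathbb C$ that vanishes on $[-1,1]$, and put $\tilde R=e^{\eta(q(a))}$. The function $\eta(q(s))-l\eta(s)$ is subharmonic and bounded above outside $[-1,1]$, with boundary values zero. Hence $\tilde R\le R^l$.

In the case of equality, this function vanishes identically. Then $w(q(s))/w(s)^l$ is analytic and unimodular outside $[-1,1]$, and so it is constant. The constant is $\pm1$ because $q$ is real, which means $q=\pm T_l$.

Finally, $q(X)$ can have arbitrary eigenvalues in $[-1,1]$, and the lower bounds follow from (9). ∎

**Remark 4.** For $\sigma=0$, the residual bound in a) is attained, by Theorem 3. It is smaller than the worst-case residual of $kl$ unpreconditioned CG steps by the factor $(1-R^{-2})/(1-R^{-2l})$, which tends to $1/l$ as $R\to1$. Thus Chebyshev preconditioning strictly improves the worst-case residual of CG at the same total polynomial degree.
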